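\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Release Tolerance Grows with Swarm Size up to a Plateau:\\
Recapture Limits of Recursive Satellite Release\\ in the Drift-Center Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A satellite swarm that maneuvers only through short-range mutual forces cannot act directly on a member that has drifted out of range. Initialization is therefore usually designed so that links are not lost. This paper determines the allowable release error when links may break and form again, and the requirement is that all $N$ satellites are eventually reunited with a prescribed probability. The setting is the $J_2$-averaged drift-center model with weak actuation, one release per interval $\Delta T$, independent zero-mean Gaussian drift-rate errors, and centralized control. Collisions and the periodic part of the motion are not constrained. Let $F$ be the drift-acceleration budget of one satellite, let $r_c$ be the control range, and put $\nu=\sqrt{2r_c/F}/\Delta T$. For large $N$ with $N\ge\nu^2$, the largest allowable standard deviation over all controllers is
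\[
\sqrt{Fr_c}\;\frac{\min\{\ln N,\ \nu\}}{\sqrt{\ln(2+\nu)}}
\]
up to a factor bounded in terms of the risk level alone. The factor tends to one when $\ln\ln N\ll\ln\nu\ll\ln N$. Hence the hardware requirement relaxes as the swarm grows, until it reaches a plateau that is independent of the swarm size up to constants. The law also gives an order-optimal release interval and a minimum swarm size for an inaccurate release mechanism. The lower bound comes from a cascade of Gaussian-tapered chains of satellites that recapture runaways. Its size threshold is very large, so the result is a statement about fundamental limits rather than a flight procedure.
\end{abstract}

\tableofcontents

\section{Introduction}

Large space apertures may be formed from many small satellites that hold their formation through magnetic interaction instead of propellant \cite{TS,TSSS}. Such actuation has two structural restrictions. It is effective only over a short distance, and it can only exchange momentum between members of the swarm. A satellite that leaves the range of all others therefore continues to drift at a constant rate. This makes the initial release critical, because each satellite receives a velocity error and coasts before its actuators start.

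Existing approaches treat the loss of a link as the event to be avoided. Connectivity-preserving controllers keep the interaction graph connected at all times \cite{ZEP}, and bounded actuation makes this impossible from some initial states, even for two agents \cite{YCS}. Short-range flocking results require coupling that is strong enough to prevent escape \cite{MPT}. Methods that operate on a disconnected network use self-propulsion or an external input \cite{KZ,PRT}. The closest work is that of Yoshikado and Takahashi \cite{YT}, who model sequential release under consensus control and bound the probability that each new link is out of range at its activation. Their simulations suggest that the hardware requirement settles for large swarms and that a best release interval exists. They leave open the derivation of that interval, and ask whether a minimum number of satellites is needed to verify scalability.

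However, a guarantee for each link is not a guarantee for the swarm. With Gaussian errors of any fixed size, a design that keeps every satellite linked to its predecessor fails with probability tending to one as the swarm grows (Section~\ref{sec:req}). The mission itself does not need every link to be kept. It needs all satellites to be together at the end. Whether this freedom is useful is not evident, since satellites that are sent after a runaway must acquire its speed and then become runaways themselves.

This paper shows that a large swarm can recover its runaways with internal forces alone, and determines how far this ability extends. A long chain of satellites can catch a lighter and faster group with its tip and then contract. The resulting group is heavier but slower, and it can be caught in the same way by a still larger chain. Each step multiplies the mass and subtracts a fixed amount from the speed. The recoverable speed is consequently logarithmic in the number of satellites, as in the rocket equation.

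\subsection{Contributions and Paper Organization}

Three contributions are made, all for the weakly actuated drift-center model of Section~\ref{sec:problem}. First, an explicit necessary condition for recovery is derived that holds for every controller. Second, a centralized causal policy is constructed for independent Gaussian errors. For large $N\ge\nu^2$ it matches the necessary condition up to constants, and for $\ln\ln N\ll\ln\nu\ll\ln N$ it also matches the leading constant. Third, the resulting law settles, up to constants, whole-swarm versions of the questions raised in \cite{YT}: the requirement has a size-independent plateau, an order-optimal interval is identified, and inaccurate hardware needs a minimum swarm size. These statements concern the best controller, not the consensus law of \cite{YT}. No earlier bounds for this recovery problem appear to be available.

Several ingredients have precedents. Tapering and staging are established ideas for momentum-exchange tethers \cite{Mor,BLV}. The motion of one chain is a discrete form of the Gaussian isothermal gas cloud \cite{Dys}, with tension in place of pressure. Passing forces from neighbor to neighbor is the bucket-brigade principle of \cite{TSSS}.

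Section~2 collects the orbital model and two elementary tools. Section~3 defines the recovery problem, and Section~4 states the results. Section~5 evaluates the scales for a low Earth orbit, and Section~6 discusses the limitations. The proofs are in the appendices.

\section{Preliminaries}

This section introduces the controlled drift-center dynamics, a rule for transmitting forces through a dense chain, and the Gaussian facts that are needed later.

\subsection{Drift-Center Dynamics with Averaged $J_2$ Effects}

In the $J_2$-averaged relative dynamics \cite{SS,TS}, the motion of a satellite is the sum of an oscillation and a drift center $\bm r_o=[2C_1,\,C_4]^\top$. Under a radial acceleration $u_x$ and an along-track acceleration $u_y$, the center obeys \cite[Eq.~(13)]{TS}
\begin{equation}\label{eq:C}
\dot C_1=\tfrac12k_0u_y,\qquad \dot C_4=-\epsilon_2C_1-k_0u_x .
\end{equation}
Here $\epsilon_2\approx3\omega$ and $k_0\approx2/\omega$ are positive constants, and $\omega$ is the orbital rate. The along-track position and the drift rate are denoted by $y\coloneqq C_4$ and $v\coloneqq-\epsilon_2C_1$. A satellite is said to be \emph{on the line} $wt+b$ if $y=wt+b$ and $v=w$. Without actuation it stays on its line.

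\subsection{Force Transmission through a Dense Chain}

The policy below is specified by prescribing trajectories. The acceleration $a_i$ that satellite $i$ needs is called its \emph{demand}. Demands must be met by pair forces $f_{ij}=-f_{ji}$ with $\sum_jf_{ij}=a_i$, and $\sum_j|f_{ij}|$ is called the \emph{load} of satellite $i$.

\begin{lemma}[Force routing]\label{lem:route}
Consider satellites at positions $y_i$ whose demands sum to zero. Suppose that $n$ of them, the backbone, lie at $x_1\le\dots\le x_n$, that every $y_i$ lies in $[x_1,x_n]$, and that the gaps $d_l=x_{l+1}-x_l$ are at most $d\le\rho/2$. Put $d_n=0$ and $\Theta(x)=|\sum_{y_i>x}a_i|$. Then the demands can be met using only pairs with $|y_i-y_j|\le\rho$. The load of each satellite is at most $|a_i|$, plus, for the $l$th backbone member,
\begin{equation}\label{eq:route}
\frac{2d_l\,\Theta(x_l)}{\rho-d}\ \le\ \frac{2d}{\rho}\sum_i|a_i| .
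\end{equation}
\end{lemma}

\subsection{Gaussian Quantiles and Extremes}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $Z>0$, define $-Z=z^{(n)}_1<\dots<z^{(n)}_n=Z$ by requiring that the values $\Phi(z^{(n)}_l)$ be equally spaced. The superscript is omitted when $n$ is clear.

\begin{lemma}[Gaussian taper]\label{lem:taper}
Let $n\ge7$ and $\gamma=3e^{Z^2/2}/n$. For $1\le l<n$,
\[
z_{l+1}-z_l\le\gamma,\qquad 0\le(z_{l+1}-z_l)\sum_{m>l}z_m\le1+Z\gamma .
\]
\end{lemma}

Both lemmas are proved in Appendix~A. The recursion in which the last product equals one exactly appears, for a different purpose, in \cite{HDW}.

Two standard facts are also used. The tail satisfies $1-\Phi(x)\le\varphi(x)/x$ for $x>0$. The largest absolute value of $M$ independent standard normal variables, divided by $\sqrt{2\ln M}$, tends to one in probability.

\section{Problem Formulation}\label{sec:problem}

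This section poses initialization as a joint chance constraint on the final state of the swarm. No interaction graph is prescribed.

\subsection{Sequential release and actuation model}

Satellite $k\in\{0,\dots,N-1\}$ leaves the carrier at time $t_k=k\Delta T$ with
\[
y_k(t_k)=0,\qquad v_k(t_k)=\xi_k,
\]
where the errors $\xi_k$ are independent with distribution $\mathcal N(0,\sigma^2)$. Their average is denoted by $\bar\xi$. As in \cite{YT}, the satellite coasts for one interval, and it becomes \emph{active} at $t_k+\Delta T$. The carrier stays on the reference orbit and exerts no force after release.

The control acceleration of satellite $k$ is $\sum_j\bm u_{kj}$, where
\begin{equation}\label{eq:budget}
\bm u_{kj}=-\bm u_{jk},\qquad \sum_j\|\bm u_{kj}\|_2\le\bar u .
\end{equation}
Moreover, $\bm u_{kj}=0$ unless both satellites are active and $\|\bm r_{o,k}-\bm r_{o,j}\|_2\le r_c$. This is the controllable region used in \cite{YT}. Measurable forces that satisfy these conditions are \emph{admissible}. A \emph{policy} chooses admissible forces at each time from the errors of the satellites that are already active. Thus the range restricts forces but not commands.

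Define the drift-acceleration budget, a characteristic speed, and a dimensionless release rate by
\begin{equation}\label{eq:scales}
F\coloneqq\tfrac12\epsilon_2k_0\bar u\approx3\bar u,\qquad
v_c\coloneqq\sqrt{Fr_c/2},\qquad
\nu\coloneqq\frac{r_c}{v_c\,\Delta T}.
\end{equation}
The actuation is assumed throughout to be weak, in the sense that
\begin{equation}\label{eq:weak}
F\le\epsilon_2^2r_c/4 .
\end{equation}

\subsection{Normalized dynamics}

In \emph{normalized units}, lengths are measured in $r_c$, speeds in $v_c$, and times in $r_c/v_c$. Let $f_{kj}$ and $g_{kj}$ be the along-track and radial components of $-\frac12\epsilon_2k_0\bm u_{kj}$ in these units. Then $t_k=k/\nu$, and Eqs.~\eqref{eq:C} and \eqref{eq:budget} become
\begin{equation}\label{eq:model}
\dot y_k=v_k+\chi\sum_jg_{kj},\qquad
\dot v_k=\sum_jf_{kj},\qquad
\sum_j\sqrt{f_{kj}^2+g_{kj}^2}\le2 ,
\end{equation}
where $\chi=2v_c/(\epsilon_2r_c)$. A pair is in range when
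\begin{equation}\label{eq:range}
(y_k-y_j)^2+\chi^2(v_k-v_j)^2\le1 .
\end{equation}
Assumption \eqref{eq:weak} is equivalent to $\chi^2\le1/2$.

\subsection{Chance-constrained recovery requirement}\label{sec:req}

The swarm is \emph{recovered} if all $N$ drift centers coincide at some finite time. They then remain equal without further control. For a risk level $\beta\in(0,1)$, the \emph{release tolerance} is
\begin{equation}\label{eq:tol}
\sigma^*(N,\Delta T)\coloneqq
\sup\bigl\{\sigma:\ \text{some policy recovers the swarm with probability at least }1-\beta\bigr\}.
\end{equation}
The loss of a single satellite counts as a failure.

For comparison, suppose that satellite $k+1$ had to remain in range of satellite $k$ from its activation onward. In normalized units, their rates at that instant differ by at least $|\xi_{k+1}-\xi_k|-2/\nu$. By Eq.~\eqref{eq:model}, a rate difference of $8$ or more changes their separation by at least $8-2-4\chi>2$ in unit time, which breaks the link. Hence $|\xi_{k+1}-\xi_k|<8+2/\nu$ would be necessary for every $k$. For fixed $\sigma>0$ and $\nu$, the probability of this event decays exponentially in $N$.

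\section{Main Results: Release Tolerance under Recapture}

This section gives a necessary condition and a sufficient condition for recovery, and then combines them. Normalized units are used in the first two subsections.

\subsection{Necessary condition for every controller}

Two obstructions are combined. The first is that a chain of $n$ satellites spans a distance of less than $n$.

\begin{lemma}[Reach of the swarm]\label{lem:reach}
If admissible forces keep all mutual distances bounded as $t\to\infty$, then
\[
|y_k(t)|\le\min\{N,\ \nu t\}+|\bar\xi|\,t\qquad\text{for all }k\text{ and all }t\ge t_k .
\]
\end{lemma}

The second is that the outermost satellites can be slowed only logarithmically in time. It is an exponentially weighted inequality of virial type. Unreleased satellites are assigned $y_k=v_k=0$.

\begin{lemma}[Braking limit]\label{lem:brake}
Put $\Lambda(t)=\ln\sum_k2\cosh(y_k(t)/t)$. Under any admissible forces,
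\[
\Lambda(t)\ge\Lambda(1)-\ln t-4\qquad\text{for all }t\ge1 .
\]
\end{lemma}

\begin{proposition}[Escape speed]\label{prop:nec}
If admissible forces keep all mutual distances bounded, then every satellite with $t_k\le1$ satisfies
\begin{equation}\label{eq:nec}
(1-t_k)\,|\xi_k|\le\min\{2\ln N,\ \nu\}+9+|\bar\xi| .
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~B, which also proves the two lemmas.
\end{proof}

\subsection{Sufficient condition by recursive recapture}

The basic maneuver uses a \emph{net}, which is a set of satellites whose drift rates follow the Gaussian taper. The net spreads by free drift until it covers its targets, and then contracts with them. Given $\varepsilon\in(0,1)$, fix a sufficiently large $Z=Z(\varepsilon)$ and put
\begin{equation}\label{eq:q}
q\coloneqq\bigl\lceil e^{(1+2\varepsilon)Z^2/2}\bigr\rceil .
\end{equation}

\begin{lemma}[One recapture stage]\label{lem:net}
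Let $n\ge q^8$, $\theta=n/q^3$, $B=n/q^7$, and $w\in\mathbb R$. Consider a group of at most $12n$ active satellites that are on lines $w_it+b_i$ at time $\theta$, with $|b_i|\le B$. Assume the following.
\begin{enumerate}
\item[(i)] The satellites labeled $l=1,\dots,n$, the net, satisfy $w_l=w+Zz^{(n)}_l$ and $|b_{l+1}-b_l|\le1/8$.
\item[(ii)] The others, the catch, satisfy $|w_i-w|\le Z^2-2$ and $\sum_i|w_i-w|\le3Z^2n/q$.
\end{enumerate}
Then admissible along-track forces within the group bring all its members onto one line $\bar wt+\bar b$ by time $q\theta$. This line satisfies $|\bar w-w|\le1$ and $|\bar b|\le B$.
\end{lemma}

\begin{proof}
See Appendix~C.
\end{proof}

Nets need prescribed drift rates, whereas the carrier supplies random ones. The next lemma shows that, after a start-up period, the swarm itself can correct every release.

\begin{lemma}[Correction of later releases]\label{lem:corr}
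The following holds whenever $K$ is large enough and $\delta>0$ is small enough, in terms of $\beta$ only. Suppose that
\[
1\le V\le\delta\nu,\qquad \sigma\le V/\sqrt{2\ln\nu},\qquad N/\nu\ge2T_*,\qquad\text{where } T_*\coloneqq(KV)^{200}.
\]
Let rates $w_k$ be prescribed with $|w_k|\le KV$, $w_{3m}=0$, and $w_{3m+2}=-w_{3m+1}$. Call satellite $k$ early if $t_k<T_*$, and late otherwise. There is a policy with along-track forces that designates some satellites as helpers and, with probability at least $1-\beta/2$, has these properties.
\begin{enumerate}
\item[(i)] Every helper is early or has an index divisible by three.
\item[(ii)] An early non-helper is never actuated. A late non-helper is unactuated and on the line $w_k(t-t_k)$ from time $2t_k$ onward.
\item[(iii)] From time $4N/\nu$ onward the helpers are unactuated, on lines $wt+b$ with $|w|\le1$ and $|b|\le N/\nu$. The sum of their $|w|$ is at most $N/K$.
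\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~D.
\end{proof}

It remains to retrieve the early satellites and the helpers. One stage lowers the speed of a catch by about $Z^2$ and multiplies the number of satellites involved by about $e^{Z^2/2}$. Repeating the stage gives the same coefficient $2$ as in Eq.~\eqref{eq:nec}.

\begin{proposition}[Recovery of the whole swarm]\label{prop:suf}
For $\varepsilon,\beta\in(0,1)$ there are $K\ge1$ and $\delta\in(0,1/3]$ with the following property. If $N/\nu\ge1/\delta$ and
\begin{equation}\label{eq:suf}
1\le V\le\min\Bigl\{\delta\nu,\ \frac{2\ln(N/\nu)}{1+4\varepsilon}\Bigr\},\qquad
\sigma\le\frac{V}{\sqrt{2\ln\bigl(\nu(KV)^{200}\bigr)}},
\end{equation}
then a policy with along-track forces recovers the swarm by time $N$ with probability at least $1-\beta$.
\end{proposition}

\begin{proof}
See Appendix~E.
\end{proof}

\subsection{Tolerance law, release interval, and minimum swarm size}

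The main theorem is stated in physical units. The notation $A\asymp B$ means that $A/B$ lies between two positive constants that depend only on $\beta$.

\begin{theorem}[Release tolerance]\label{thm:main}
Consider the model of Section~\ref{sec:problem} under assumption \eqref{eq:weak}, and fix $\beta\in(0,1)$.
\begin{enumerate}
\item[(a)] There is $N_0=N_0(\beta)$ such that, for every $\Delta T>0$ and every $N\ge\max\{N_0,\nu^2\}$,
\begin{equation}\label{eq:main}
\sigma^*(N,\Delta T)\asymp\frac{\min\{v_c\ln N,\ r_c/\Delta T\}}{\sqrt{\ln(2+\nu)}} .
\end{equation}
\item[(b)] If $N\to\infty$ with $\ln\nu/\ln\ln N\to\infty$ and $\ln\nu/\ln N\to0$, then
\begin{equation}\label{eq:sharp}
\sigma^*(N,\Delta T)=(1+o(1))\,\sqrt{Fr_c}\;\frac{\ln N}{\sqrt{\ln\nu}} .
\end{equation}
\end{enumerate}
In both parts, recovery with probability at least $1-\beta$ is possible for every $\sigma$ below the lower bound. The upper bounds remain valid if all errors are known in advance and the mutual distances are only required to stay bounded.
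\end{theorem}

The following corollary expresses the theorem as three design statements.

\begin{corollary}[Plateau, interval, and minimum size]\label{cor:design}
Under the same assumptions, the following hold.
\begin{enumerate}
\item[(i)] For every $\Delta T$ and all $N\ge\max\{N_0,e^\nu\}$,
\[
\sigma^*(N,\Delta T)\asymp\frac{r_c}{\Delta T\sqrt{\ln(2+\nu)}} .
\]
\item[(ii)] For $N\ge N_0$,
\[
\sup_{\Delta T>0}\sigma^*(N,\Delta T)\asymp v_c\,\frac{\ln N}{\sqrt{\ln\ln N}},
\]
and the interval $\Delta T=r_c/(v_c\ln N)$ attains this order.
\item[(iii)] There are $c,C>0$, depending only on $\beta$, such that the following holds for all sufficiently large $x=\sigma/v_c$. If $N_0\le N\le\exp(cx\sqrt{\ln x})$, no interval permits recovery with probability $1-\beta$. A single interval permits it for every $N\ge\exp(Cx\sqrt{\ln x})$.
\end{enumerate}
\end{corollary}

\begin{proof}
The theorem and the corollary are proved in Appendix~F.
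\end{proof}

On the plateau, the actuator strength enters the tolerance only through the logarithm of $\nu$. A weaker actuator mainly raises the swarm size at which the plateau is reached.

\section{Numerical Illustration}

This section evaluates the scales of Eq.~\eqref{eq:scales}. No simulation is involved. The altitude of $400$~km, the mass of $1$~kg, and the range $r_c=1$~m are taken from \cite{YT}. Then $\epsilon_2\approx3.4\times10^{-3}~\mathrm{s^{-1}}$, and assumption \eqref{eq:weak} allows $\bar u$ up to about $9.6\times10^{-7}~\mathrm{m/s^2}$. The force limit of $0.5~\mu$N used in \cite{TS} satisfies this bound for the stated mass. It gives $v_c\approx0.87$~mm/s and $r_c/v_c\approx1150$~s.

Proposition~\ref{prop:nec} applies at every swarm size. For $N=300$, it shows that no controller can recover the swarm if the drift-rate error of the first satellite exceeds $|\bar\xi|+18$~mm/s. The interval in Corollary~\ref{cor:design}(ii) evaluates to about $200$~s. This last value indicates a scale only, because $N=300$ is far below the threshold $N_0$ produced by the proof.

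\section{Conclusions and Discussions}

This paper determines the release tolerance of a large, sequentially deployed swarm when temporary loss of links is allowed. In the weakly actuated drift-center model with $N\ge\nu^2$, the tolerance grows like $\ln N$ and then saturates at a level set mainly by $r_c/\Delta T$. The satellites released first decide the outcome, because later errors can be corrected by the satellites already in orbit. In this sense, the suggestion of \cite{YT} that a limited subset governs the safety of the whole system holds for recovery.

The model has clear limitations. Errors are centered and affect only the drift rate. The policy uses exact states and a command link that works beyond the force range. Collisions, reaction torques, carrier recoil, persistent drag, and the oscillation about the drift center are not treated. Range is measured between drift centers, and the linear dynamics are assumed to hold across the whole swarm. The constants in the sufficient condition have not been optimized and are far from practical values.

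Several questions remain. It is not shown that $\sigma^*(N,\Delta T)$ has a limit as $N\to\infty$, only that it stays between two constant multiples of the plateau value. The nearly simultaneous regime $N<\nu^2$ is not covered by the theorem. A decentralized and collision-free form of the single stage in Lemma~\ref{lem:net} would be the natural first step toward an implementation.

\section*{Appendices}
\addcontentsline{toc}{section}{Appendices}

Normalized units are used unless stated otherwise. In Appendices C--E all radial forces vanish. Hence $v_k=\dot y_k$, the demand is $\ddot y_k$, and the allowed load is $2$.

\subsection*{Appendix A. Routing and taper (Proofs of Lemmas \ref{lem:route} and \ref{lem:taper})}

\begin{proof}[Proof of Lemma~\ref{lem:route}]
Match the positive demands with the negative demands in order of position, splitting them where necessary. This decomposes the demands into transfers between pairs. The transfers that end at satellite $i$ have total size $|a_i|$. Because the matching is monotone, those with exactly one end in $(x,\infty)$ have total size $\Theta(x)$.

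Place a uniformly shifted grid of spacing $\rho-d$ on the real line. Call backbone member $l<n$ a hub if $[x_l,x_{l+1})$ contains a grid point. This has probability $d_l/(\rho-d)$. Every interval $(\alpha,\alpha')\subset[x_1,x_n]$ longer than $\rho$ contains a hub. Indeed, $(\alpha+d,\alpha+\rho]$ contains a grid point, and the corresponding hub lies less than $d$ to its left.

Pass each transfer successively through the hubs that lie strictly between its ends. Every step has length at most $\rho$. A hub $l$ receives no net force from the transfers that it relays, and they add at most $2\Theta(x_l)$ to its load. Averaging the forces over the shift gives the first expression in Eq.~\eqref{eq:route}. The inequality follows from $\Theta\le\frac12\sum_i|a_i|$ and $\rho-d\ge\rho/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taper}]
Let $p\le1/(n-1)$ be the common spacing of the $\Phi(z_l)$. Then $p/\varphi(Z)\le\gamma$. The $z_l$ are symmetric and sum to zero, so it suffices to treat the case $z_{l+1}\ge|z_l|$. In that case $z_{l+1}-z_l\le p/\varphi(z_{l+1})\le\gamma$. For $l<m<n$ one has $pz_m\le\int_{z_m}^{z_{m+1}}z\varphi(z)\,dz$. Summation gives $0\le\sum_{m>l}z_m\le Z+\varphi(z_{l+1})/p$. Multiplying the two bounds proves the lemma.
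\end{proof}

\subsection*{Appendix B. Escape speed (Proofs of Lemmas \ref{lem:reach} and \ref{lem:brake} and Proposition \ref{prop:nec})}

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
Fix $\rho>1$, and define
\[
Q(t)=\max_{\mathcal S}\Bigl[\frac1{|\mathcal S|}\sum_{k\in\mathcal S}y_k(t)+\frac\rho2(|\mathcal S|-1)\Bigr],
\]
where $\mathcal S$ ranges over the nonempty sets of satellites released by time $t$. Then $y_k(t)\le Q(t)$. Let $\ell(t)$ be either $\rho N$ or $\rho\nu t$. In both cases $\rho(|\mathcal S|-1)\le\ell(t)$ for every such set. The key claim is that $\widehat Q=\max\{Q,\ell\}$ is convex on $[0,\infty)$.

Let $\mathcal S$ attain the maximum at time $t$, and put $m=|\mathcal S|$. Neither adding nor removing a satellite increases the bracket. Therefore
\[
y_j\le Q-\rho m\quad(j\notin\mathcal S\text{ released}),\qquad
y_i\ge Q-\rho(m-1)\quad(i\in\mathcal S),
\]
where the second inequality is trivial for $m=1$. Thus $\mathcal S$ is separated by at least $\rho>1$ from all other released satellites. If $Q(t)>\ell(t)$, every member of $\mathcal S$ has $y_i>0$, so none is being released at $t$. No outside force then acts on $\mathcal S$ near time $t$, and its mean position is affine there. This gives an affine function that lies below $\widehat Q$ near $t$ and equals it at $t$. If $Q(t)\le\ell(t)$, the function $\ell$ has the same property.

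The function $Q$ can jump only upward, and only when a maximizing set contains a satellite that is just being released. By the preceding argument, $\widehat Q$ is continuous. A continuous function with a local affine support at every interior point is convex, which proves the claim.

After the last release, the mean position of the swarm moves at rate $\bar\xi$. If the distances stay bounded, then $Q(t)/t\to\bar\xi$. A convex function on $[0,\infty)$ is at most its initial value plus $t$ times its limiting slope. The two choices of $\ell$ give $y_k(t)\le\rho N+|\bar\xi|t$ and $y_k(t)\le(\rho\nu+|\bar\xi|)t$. Let $\rho\downarrow1$, and repeat the argument for $-y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:brake}]
Index $2N$ terms by $(k,\pm)$, and assign to them
\[
x=\pm y_k,\quad u=\pm(v_k-y_k/t),\quad a=\pm\sum_jf_{kj},\quad G=\pm\sum_jg_{kj},\quad A=\sum_j|f_{kj}| .
\]
Equation~\eqref{eq:model} and the triangle inequality give $A^2+G^2\le4$. Let $\av{\cdot}$, $\operatorname{Var}$, and $\operatorname{Cov}$ refer to the probability weights $\pi=e^{x/t-\Lambda}$.

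For an interacting pair and a common sign, $|\pi_k-\pi_j|\le\tanh(\frac1{2t})(\pi_k+\pi_j)$. Antisymmetry of the forces therefore yields
\begin{equation}\label{eq:pair}
t\,|\av a|\le\tfrac12\av A,\qquad |\av G|\le\min\{2,1/t\}.
\end{equation}
Put $U=t\av u$, so that $U(0^+)=0$. At a release, the two terms of the new satellite have equal weights and opposite jumps in $u$. Hence $U$ is continuous. Between releases, $\frac{d}{dt}(x/t)=(u+\chi G)/t$ and $\frac{d}{dt}(tu)=ta-\chi G$. Thus, almost everywhere,
\[
\dot U=t\av a-\chi\av G+\operatorname{Var}(u)+\chi\operatorname{Cov}(u,G).
\]
The last two terms sum to at least $-\chi^2\av{G^2}/4\ge-\av{G^2}/8$. In addition,
\[
\frac A2+\frac{G^2}8\le\frac A2+\frac{4-A^2}8=1-\frac{(A-2)^2}8\le1 .
\]
With Eq.~\eqref{eq:pair}, this gives $\dot U\ge-1-\min\{2,1/t\}$. Hence $U(t)\ge-t-1-\ln(2t)$ for $t\ge1$, and
\[
\dot\Lambda=\frac U{t^2}+\frac{\chi\av G}t\ge-\frac1t-\frac{2+\ln(2t)}{t^2}.
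\]
The last fraction has integral $3+\ln2<4$ over $[1,\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Lemma~\ref{lem:reach} at time $N$ gives $\Lambda(N)\le\ln(2N)+1+|\bar\xi|$. Lemma~\ref{lem:brake} then gives
\[
|y_k(1)|\le\Lambda(1)\le2\ln N+6+|\bar\xi| .
\]
Lemma~\ref{lem:reach} at time $1$ also gives $|y_k(1)|\le\nu+|\bar\xi|$. Finally, Eq.~\eqref{eq:model} implies $|y_k(1)-(1-t_k)\xi_k|\le1+2\chi\le3$.
\end{proof}

\subsection*{Appendix C. Contraction of a net (Proof of Lemma \ref{lem:net})}

\begin{proof}
Let $\bar w$ and $\bar b$ be the averages over the group, so that $|\bar b|\le B$. Put $E=Z^{-1}\sum_{\rm catch}|w_i-w|\le3Zn/q$. Since the $z_l$ sum to zero, the group size times $|\bar w-w|$ is at most $ZE$. In particular, $|\bar w-w|\le3Z^2/q\le1$.

The demands of the trajectories below sum to zero. They are met by Lemma~\ref{lem:route}, with the net as backbone and $\rho=1-1/Z$. To verify Eq.~\eqref{eq:range}, it suffices to show that pairs at most one unit apart have rates within $1/Z$ of each other. All estimates are for large $Z$ and are uniform in $n\ge q^8$. Note that $\gamma\le3q/n$.

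\medskip
\noindent(1) \emph{Removal of the offsets.}
On $[\theta,2\theta]$, let $\eta$ decrease from $1$ to $0$, with $\dot\eta=0$ at both ends, $|\dot\eta|\le2/\theta$, and $|\ddot\eta|\le4/\theta^2$. Prescribe
\[
y_i=w_it+\bar b+(b_i-\bar b)\eta(t).
\]
The catch lies between the ends of the net, because its rates have a margin of $2$ and $B\le\theta$. Successively labeled net members are at most $2\theta Z\gamma+1/8\le1/4$ apart, so the same bound holds for the gaps after sorting. Each demand has size at most $8B/\theta^2=8/(qn)$. By Eq.~\eqref{eq:route}, all loads are $O(1/q)$. A pair at most one unit apart has $|w_i-w_j|\le(1+2B)/\theta$. Its rates therefore differ by at most $(1+6B)/\theta\le7/q^4\le1/Z$.

\medskip
\noindent(2) \emph{Braking and contraction.}
From time $2\theta$, prescribe
\[
y_i=\bar wt+\bar b+s(t)\zeta_i,\qquad \zeta_i=(w_i-\bar w)/Z,
\]
with $s(2\theta)=2Z\theta$ and $\dot s(2\theta)=Z$. Let $\ddot s=-1/((1+\varepsilon)s)$ until $\dot s=0$. During this motion,
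\[
\dot s^2=\frac2{1+\varepsilon}\ln\frac{s_{\max}}s,\qquad s_{\max}=2Z\theta\,e^{(1+\varepsilon)Z^2/2},
\]
so its duration is at most $s_{\max}\sqrt{\pi(1+\varepsilon)/2}$. Next, apply $\ddot s=-1/((1+\varepsilon)s_{\max})$ until $s=s_{\max}/2$, followed by the opposite acceleration until $s=\dot s=0$. This takes $2\sqrt{1+\varepsilon}\,s_{\max}$. The group is then on its mean line, at a time not exceeding $2\theta+5s_{\max}\le q\theta$.

\medskip
\noindent(3) \emph{Admissibility of step (2).}
Throughout that step, $s|\ddot s|\le1/(1+\varepsilon)$, each demand has size at most $1/\theta$, and the catch lies between the ends of the net. The gaps are $d_l=s(z_{l+1}-z_l)\le q\theta\gamma\le3/q$. The catch and the shift $\bar w-w$ each contribute at most $E$ to a partial sum of the $\zeta_i$. Hence $\Theta(x_l)\le|\ddot s|(\sum_{m>l}z_m+2E)$, and Lemma~\ref{lem:taper} gives
\[
d_l\,\Theta(x_l)\le\frac{1+Z\gamma+2E\gamma}{1+\varepsilon}.
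\]
Here $Z\gamma\le3Z/q^7$ and $E\gamma\le9Ze^{-\varepsilon Z^2}$. By Eq.~\eqref{eq:route}, every load is at most $(2+o(1))/(1+\varepsilon)$ as $Z\to\infty$. This is less than $2$ for large $Z$.

Finally, consider a pair at most one unit apart. During braking, its rates differ by at most $\dot s/s\le1/(2\theta)$. During contraction, $\dot s^2\le2s/s_{\max}$ and $|\zeta_i-\zeta_j|\le\min\{1/s,2Z\}\le\sqrt{2Z/s}$. The rates then differ by at most $\sqrt{4Z/s_{\max}}\le\sqrt{2/\theta}$. Both bounds are less than $1/Z$, since $\theta\ge q^5$.
\end{proof}

\subsection*{Appendix D. Correction of the releases (Proof of Lemma \ref{lem:corr})}

\begin{proof}
The policy first gathers a seed of slow satellites near the carrier. It then builds a correcting structure for each dyadic period of time. If a prescription below ever becomes inadmissible or impossible to carry out, all forces are set to zero from then on. Constants implied by $O(\cdot)$ are absolute.

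\medskip
\noindent(1) \emph{Selection of the seed.}
Let $h=1/100$, and examine the satellites released in $[0,T_*/2]$ in order. If the errors accepted so far have a nonpositive sum, accept the next satellite when $\xi_k\in[0,h]$. Otherwise, accept it when $\xi_k\in[-h,0]$. The sum of the accepted errors always stays in $[-h,h]$. By symmetry, the acceptances are independent, with a common probability $p\ge1/(300V)$.

Imagine that the trials continue indefinitely. The times between successive acceptances are independent and identically distributed, with mean $1/(p\nu)\le300\delta$. Their running averages form a nonnegative reversed martingale. By Doob's maximal inequality, with probability at least $1-300\delta$, the first $n$ of these times sum to at most $n$ for every $n$. By Chebyshev's inequality, with probability at least $1-2400\delta$, the size of the seed is at least
\[
\frac{\nu T_*}{1200V}\ \ge\ \max\{T_*,\ 2\nu T_*^{0.9}\}.
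\]
Assume both events.

\medskip
\noindent(2) \emph{Gathering of the seed.}
An accepted satellite joins the seed on activation. With $\bar y$ and $\bar v$ denoting the averages over the current $n$ members, each member applies
\[
\dot v_i=-(y_i-\bar y)-2(v_i-\bar v).
\]
These demands sum to zero. Hence $|\bar v|\le h/n$ and $n\bar y=\sum_i\xi_i(t-t_i)$. Summation by parts gives $n|\bar y|\le h(t-t')$, where $t'$ is the release time of the first member. As long as another member is still to join, $t-t'\le n+1/\nu\le2n$, so $|\bar y|\le2h$.

The variable $P_i=y_i+v_i$ satisfies $\dot P_i=-P_i+\bar y+2\bar v$, and $\dot y_i=-y_i+P_i$. On joining, $|y_i|\le h$ and $|P_i|\le2h$. It follows that $|P_i|,|y_i|\le4h$ and $|v_i|\le8h$. After the last member has joined, remove the deviations from the mean by cubic interpolation over unit time. In both stages, the deviations are at most $8h$ in position and $18h$ in rate, and the demands are at most $72h$. All pairs are in range, so the demands can be met directly with load $|a_i|$. The seed ends on one line, with rate at most $h/n\le1/T_*$ and with $|y|\le4h$ up to time $4T_*$.

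\medskip
\noindent(3) \emph{Epochs.}
For $T=T_*,2T_*,4T_*,\dots$ with $T\le(N-1)/\nu$, call the satellites released in $[T,2T)$ the newcomers of epoch $T$. There are at most $2\nu T$ of them. Put $W=T^{1/100}\ge(KV)^2$.

Require that all their errors have size at most $W/10$, and that all partial sums of these errors from the start of the epoch have size at most $\nu T^{0.6}/2$. Since $\sigma^2\le W/(2K^2\ln\nu)$, the Gaussian tail bound and Kolmogorov's inequality show that this fails with probability at most
\[
4\nu T\,\nu^{-W}+8WT^{-0.2}\le4Te^{1-W}+8T^{-0.19}.
\]
The sum over all epochs tends to zero as $K\to\infty$. Together with step (1), the total exceptional probability is at most $\beta/2$. The rest of the proof is deterministic. The mismatches $e_k=\xi_k-w_k$ satisfy $|e_k|\le W/5$. Their partial sums $S(t)=\sum_{t_k\le t}e_k$ over the newcomers satisfy $|S(t)|\le\nu T^{0.6}$.

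\medskip
\noindent(4) \emph{Helpers of an epoch.}
Each epoch uses a \emph{bar} and a \emph{wheel}. The bar absorbs the momentum of the corrections. The wheel circulates in the position--rate plane and connects fast newcomers to the bar under Eq.~\eqref{eq:range}.

The bar has $m=\lceil\nu T^{0.9}\rceil$ members, labeled by equally spaced numbers $x$ from $-1$ to $1$. The wheel members are labeled by the points $\zeta$ of $\lambda(\mathbb Z+\mathrm i\mathbb Z)$ in the closed unit disk, where $\lambda=\nu^{-1/2}W^{-5}$. There are at most $4\nu W^{10}$ such points, so at most $2\nu T^{0.9}$ satellites are needed in total.

For $T=T_*$, take them from the seed. For later epochs, take them from the satellites released in $[T/2,2T/3)$ with index divisible by three. There are at least $\nu T/18-1$ of these. By induction, the preceding epoch has brought them to rest at the origin before time $3T/4$. In either case they start on a common line $y_*(t)$, with $|y_*|\le1$ on $[3T/4,4T]$ and $|\dot y_*|\le1/T$. The helpers in the lemma are the seed together with all bars and wheels.

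\medskip
\noindent(5) \emph{Trajectories.}
Define $\psi$ by $\psi(0)=0$, $\psi'(0)=1$, and $\psi''=0,\,-2,\,\frac12,\,0$ on $(0,1)$, $(1,2)$, $(2,4)$, $(4,\infty)$, respectively. Then $\psi=0$ on $[4,\infty)$, $0\le\psi\le5/4$, and $|\psi'|\le1$.

Let $\eta_1$ rise from $0$ to $1$ on $[3T/4,7T/8]$ and remain at $1$. Let $\eta_2$ rise from $0$ to $1$ on $[7T/8,T]$ and return to $0$ on $[3T,4T]$. Choose both to be smooth, with first and second derivatives $O(1/T)$ and $O(1/T^2)$. With $\Omega=W^{-3}$, prescribe
\begin{align*}
\text{newcomer }k:\quad&y=w_k(t-t_k)+e_kW\psi\bigl((t-t_k)/W\bigr),\\
\text{bar member }x:\quad&y=y_*(t)+R(t)+10\,T^{0.7}\eta_1(t)\,x,\\
\text{wheel member }\zeta:\quad&y=y_*(t)+W^4\eta_2(t)\operatorname{Re}(\zeta e^{-\mathrm i\Omega t}).
\end{align*}
The recoil $R$ vanishes up to time $T$, and $m\ddot R$ is the negative of the total demand of the newcomers. The labels are symmetric, so all demands together sum to zero.

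A newcomer coasts for a time $W\ge1/\nu$ and reaches its prescribed line at $t_k+4W\le2t_k$. Until then it has $|y|\le W^2$, $|v|\le3W/10$, and demand at most $2/5$. At most $5\nu W$ newcomers are being corrected at any time, and all corrections end before $3T$. Moreover,
\[
|\dot R(t)|=\frac1m\Bigl|\int_0^4\psi''(\tau)\,S(t-W\tau)\,d\tau\Bigr|\le3T^{-0.3}.
\]
Thus $|R|\le9T^{0.7}$ up to time $4T$. On $[7T/8,4T]$, the bar covers every position within $T^{0.7}$ of $y_*$, and its gaps are at most $d=21T^{-0.2}/\nu$. The same gap bound holds while it deploys. Each wheel demand has size at most $2W^{-2}$. The sum of the sizes of all demands is therefore $O(\nu W^8)$.

\medskip
\noindent(6) \emph{Forces.}
Put $Y=y-y_*$ and $s=W\eta_2$. Define a nominal rate $\tilde v$ as $v$ for a newcomer, $0$ for a bar member, and $s\operatorname{Im}(\zeta e^{-\mathrm i\Omega t})$ for a wheel member. In every case $|v-\tilde v|=O(T^{-0.3})$, which is at most $1/40$. The wheel and the newcomers under correction lie in the ellipse $\Omega^2Y^2+\tilde v^2\le s^2$.

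Tile the $(Y,\tilde v)$ plane by squares of side $1/4$, and number the rows $0,1,2,\dots$ outward on each side of $\tilde v=0$. A wheel member or newcomer in row $j\ge2$ obtains its demand from the wheel members in row $j-2$ of the same column, on the same side. These pass the demand inward, row by row, and finally to the bar members in that column. A satellite in row $0$ or $1$ uses these bar members directly. Every transfer is shared equally within each set. Each step spans at most $1/4$ in position and $4/5$ in true rate, so it satisfies Eq.~\eqref{eq:range}.

Every square used as a relay lies inside the ellipse. Indeed, relative to the originating satellite, $\tilde v^2$ decreases there by at least $1/16$, whereas $\Omega^2Y^2$ increases by at most $W^{-2}$. In the coordinates $(\Omega Y,\tilde v)$, the squares become rectangles of size $\Omega/4\times1/4$, and the wheel is a square lattice of spacing $s\lambda\le\Omega/W$. When relays are needed, $s>0$, and comparison of areas shows that each square contains at most $2\mu$ wheel members and each relay square at least $\mu/2$, where
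\[
\mu=\frac{\Omega}{16s^2\lambda^2}\ge\frac{\nu W^5}{16}.
\]
A column meets the ellipse in at most $10W$ squares. The demands relayed in one column therefore total at most $40\mu/W+2\nu W$. The resulting load on a wheel member is $O(1/W)$.

Every column in use contains at least $\nu T^{0.2}/100$ bar members. Each of them receives a load $O(W^8T^{-0.2})$. The demands now left on the bar sum to zero, and their sizes sum to $O(\nu W^8)$. Lemma~\ref{lem:route} with $\rho=1/2$ meets them with a further load $O(d\,\nu W^8)=O(T^{-0.12})$. The pairs used are in range, since the rates in the bar differ by at most $1/20$. All loads are thus less than $2$ when $K$ is large. No satellite takes part in two epochs at the same time.

\medskip
\noindent(7) \emph{Final state.}
At time $4T$ the wheel is back on $y_*$. The bar members are on lines with $|w|\le4T^{-0.3}$ and $|b|=O(T^{0.7})$, so $|b|\le T\le N/\nu$. The values of $|w|$ in this bar sum to at most $5\nu T^{0.6}$. The satellites left on the line of the seed have $|b|\le1$ and contribute at most $h$ to the sum of $|w|$. Summing over the epochs gives at most $16\nu(N/\nu)^{0.6}\le16NT_*^{-0.4}\le N/K$. This proves (i)--(iii).
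\end{proof}

\subsection*{Appendix E. Cascade of nets (Proof of Proposition \ref{prop:suf})}

\begin{proof}
Choose $Z$ so large that Lemma~\ref{lem:net} applies and that $D\coloneqq Z^2-3$ satisfies $\ln q\le(1+3\varepsilon)D/2$. Next choose $K\ge\max\{12q,Z^2+1\}$ large enough in terms of $\beta$. Finally, choose $\delta$ small in terms of all these constants. Note that Eq.~\eqref{eq:suf} forces $\nu\ge1/\delta$.

\medskip
\noindent(1) \emph{Sizes of the nets.}
Put
\[
J=\lfloor V/D\rfloor,\qquad n_j=q^{J-j}\Bigl\lfloor\frac N{12q^J}\Bigr\rfloor\quad(0\le j\le J).
\]
By Eq.~\eqref{eq:suf}, $q^J\le(N/\nu)^{(1+3\varepsilon)/(1+4\varepsilon)}$ and $T_*\le(2K\ln(N/\nu))^{200}$. Since $N/\nu\ge1/\delta$ is large,
\begin{equation}\label{eq:sizes}
n_J\ge2q^8\nu T_*,\qquad N/24\le n_0\le N/12 .
\end{equation}

\medskip
\noindent(2) \emph{Prescribed rates.}
For $m=n_j+l$ with $1\le l\le n_j$, set
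\[
w_{3m+1}=-w_{3m+2}=
\begin{cases}
jD+Zz_l^{(n_j)},&j\ge1,\\
Zz_{n_0+l}^{(2n_0)},&j=0 .
\end{cases}
\]
Set all other $w_k$ to zero. The index ranges are disjoint and consist of late satellites. They define two nets of size $n=n_j$ centered at the rates $\pm jD$ for each $j\ge1$, and one net of size $n=2n_0$ centered at zero. Also $|w_k|\le V+Z^2\le KV$, so Lemma~\ref{lem:corr} applies. No net member is a helper.

There are at most $2\nu T_*$ early satellites. By the Gaussian tail bound and Eq.~\eqref{eq:suf}, one of them has $|\xi_k|>V$ with probability at most $2/\sqrt{2\ln(\nu T_*)}\le\beta/2$. With probability at least $1-\beta$, this does not occur and the conclusions of Lemma~\ref{lem:corr} hold. Assume this event.

\medskip
\noindent(3) \emph{Conditions on the nets.}
The members of a net of size $n$ are released by time $7n/\nu$. They are on their lines by time $14n/\nu\le n/q^3$. Their offsets $b_k=-w_kt_k$ have size at most $7K\delta n\le n/q^7$. Members with adjacent rates are released at most $3/\nu$ apart. Their offsets therefore differ by at most
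\[
7Z\gamma n/\nu+3KV/\nu\le(21Zq+3K)\delta\le1/8 .
\]

\medskip
\noindent(4) \emph{Recursion.}
Assign each early non-helper to the net at level $j=\lfloor|\xi_k|/D\rfloor$ on the side given by the sign of $\xi_k$. Its rate is within $D$ of the center of that net. By Eq.~\eqref{eq:sizes}, both the number of early satellites and the sizes of their offsets are at most $n_J/q^8$.

Apply Lemma~\ref{lem:net} on each side for $j=J,J-1,\dots,1$. The catch at level $j$ consists of the assigned early satellites and, if $j<J$, the group merged at level $j+1$. That group is ready by time $qn_{j+1}/q^3=n_j/q^3$. Its offset is at most $n_{j+1}/q^7$, and its rate is within $D+1=Z^2-2$ of the new center. The whole catch has at most $n_j/(q-1)+n_J/q^8\le2n_j/q$ members. All hypotheses of the lemma therefore hold.

At level $0$, take all satellites outside the central net as the catch. The group has $N\le12n$ members, where $n=2n_0$. The merged groups and the assigned early satellites contribute at most $2Z^2n/q$ to the sum in hypothesis (ii). The helpers contribute at most $N/K\le n/q$. They are ready by time $4N/\nu\le n/q^3$, with offsets at most $N/\nu\le n/q^7$. By that time all remaining satellites are at rest at the origin. A last application of Lemma~\ref{lem:net} places all $N$ satellites on one line by time $n/q^2\le N$. No satellite takes part in two maneuvers at once, so the combined forces are admissible.
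\end{proof}

\subsection*{Appendix F. Tolerance law (Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:design})}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $C$ denotes constants that depend only on $\beta$.

\medskip
\noindent(1) \emph{Upper bound in (a).}
Let $M=\min\{N,\lfloor\nu/2\rfloor+1\}$. By the behavior of Gaussian maxima, there is $a=a(\beta)>0$ such that, for every value of $M$, the bound $\max_{k<M}|\xi_k|\ge2a\sigma\sqrt{\ln(2+M)}$ holds with probability at least $(1+\beta)/2$. For $N\ge N_0$, the bound $|\bar\xi|\le a\sigma/2$ holds with probability greater than $(1+\beta)/2$. Hence, with probability greater than $\beta$,
\[
\max_{k<M}|\xi_k|-2|\bar\xi|\ge a\sigma\sqrt{\ln(2+M)} .
\]
These satellites have $t_k\le1/2$. If the distances stay bounded, Proposition~\ref{prop:nec} bounds the left side by $2\min\{2\ln N,\nu\}+18$. For $\nu<1$, one has $M=1$, and a better bound is available. Satellite $0$ coasts until time $1/\nu$, so Lemma~\ref{lem:reach} gives $|\xi_0|\le\nu+|\bar\xi|$. In both cases,
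\begin{equation}\label{eq:upper}
\sigma^*\le C\,\frac{\min\{\ln N,\nu\}}{\sqrt{\ln(2+\min\{\nu,N\})}}\qquad(N\ge N_0,\ \nu>0).
\end{equation}
The argument uses only bounded distances and does not use causality.

\medskip
\noindent(2) \emph{Lower bound in (a).}
Take $\varepsilon=1/4$ in Proposition~\ref{prop:suf}. If $\nu\ge1/\delta$ and $N\ge\nu^2$, then $N/\nu\ge1/\delta$. Choose $V=\min\{\delta\nu,\ln(N/\nu)\}$. Then $V\ge1$, $V\ge\delta\min\{\nu,\ln N\}$, and $\ln(\nu(KV)^{200})\le C\ln\nu$. This gives the lower bound.

If $\nu<1/\delta$, use only the fraction $(\delta\nu)^2$ of the force budget. Assumption \eqref{eq:weak} is preserved. The characteristic speed becomes $\delta r_c/\Delta T$, and the release rate becomes $1/\delta$. For $N\ge\delta^{-2}$, the preceding case gives a physical tolerance of at least $r_c/(C\Delta T)$, as required.

\medskip
\noindent(3) \emph{Part (b).}
Fix $\varepsilon\in(0,1)$. The largest error among the satellites with $t_k\le\varepsilon$ has size $(1+o(1))\sigma\sqrt{2\ln\nu}$ in probability, and $\bar\xi/\sigma\to0$ in probability. Proposition~\ref{prop:nec} gives
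\[
\sigma^*\le\frac{1+o(1)}{1-\varepsilon}\cdot\frac{2\ln N}{\sqrt{2\ln\nu}} .
\]
Conversely, take $V=2\ln(N/\nu)/(1+4\varepsilon)$. The hypotheses imply that eventually $1\le V\le\delta\nu$ and $N/\nu\ge1/\delta$. They also imply $\ln(N/\nu)\sim\ln N$ and $\ln(\nu(KV)^{200})\sim\ln\nu$. Proposition~\ref{prop:suf} gives the reverse bound, with $1+4\varepsilon$ in place of $1-\varepsilon$. Let $\varepsilon\downarrow0$ and restore the unit of speed. Since $\sqrt2\,v_c=\sqrt{Fr_c}$, Eq.~\eqref{eq:sharp} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:design}]
Part (i) follows from Eq.~\eqref{eq:main} and $e^\nu\ge\nu^2$.

The function $H(x)=x/\sqrt{\ln(2+x)}$ is increasing. For every $\nu$, Eq.~\eqref{eq:upper} therefore gives $\sigma^*\le CH(\ln N)$. Equation~\eqref{eq:main} with $\nu=\ln N$ gives the matching lower bound. This proves (ii).

For each fixed $a>0$, one has $H(ax\sqrt{\ln x})/x\to a$ as $x\to\infty$. With small $a$, the bound $\sigma^*\le CH(\ln N)$ gives the first assertion of (iii). With large $a$, the lower bound in (i) at $\nu=ax\sqrt{\ln x}$ gives the second.
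\end{proof}

\begin{thebibliography}{99}

\bibitem{TS} Y.~Takahashi and S.~Sakai, ``Distance-based relative orbital transition for satellite swarm array deployment under $J_2$ perturbation,'' arXiv:2507.01769, 2025.

\bibitem{TSSS} Y.~Takahashi, S.~Shim, H.~Sakamoto, and S.~Sakai, ``Power-efficiency and scalability analysis of magnetically-actuated satellite swarms via convex optimization,'' arXiv:2605.06286, 2026.

\bibitem{ZEP} M.~M. Zavlanos, M.~B. Egerstedt, and G.~J. Pappas, ``Graph-theoretic connectivity control of mobile robot networks,'' \emph{Proceedings of the IEEE}, vol.~99, no.~9, 2011.

\bibitem{YCS} Y.~Yang, D.~Constantinescu, and Y.~Shi, ``Connectivity-preserving consensus of multi-agent systems with bounded actuation,'' arXiv:1803.09309, 2018.

\bibitem{MPT} J.~Morales, J.~Peszek, and E.~Tadmor, ``Flocking with short-range interactions,'' arXiv:1812.03567, 2018.

\bibitem{KZ} Y.~Kantaros and M.~M. Zavlanos, ``Distributed intermittent connectivity control of mobile robot networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~7, 2017.

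\bibitem{PRT} B.~Piccoli, F.~Rossi, and E.~Tr\'elat, ``Control to flocking of the kinetic Cucker--Smale model,'' arXiv:1411.4687, 2014.

\bibitem{YT} H.~Yoshikado and Y.~Takahashi, ``Probabilistic connectivity analysis of recursive satellite release for formation initialization,'' arXiv:2604.14207, 2026.

\bibitem{Mor} H.~Moravec, ``A non-synchronous orbital skyhook,'' \emph{Journal of the Astronautical Sciences}, vol.~25, no.~4, pp.~307--322, 1977.

\bibitem{BLV} M.~E. Bangham, E.~Lorenzini, and L.~Vestal, ``Tether transportation system study,'' NASA Marshall Space Flight Center, technical report, March 1998.

\bibitem{Dys} F.~J. Dyson, ``Dynamics of a spinning gas cloud,'' \emph{Journal of Mathematics and Mechanics}, vol.~18, pp.~91--101, 1968.

\bibitem{SS} S.~A. Schweighart and R.~J. Sedwick, ``High-fidelity linearized $J_2$ model for satellite formation flight,'' \emph{Journal of Guidance, Control, and Dynamics}, vol.~25, no.~6, 2002.

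\bibitem{HDW} M.~J.~W. Hall, D.-A. Deckert, and H.~M. Wiseman, ``Quantum phenomena modeled by interactions between many classical worlds,'' \emph{Physical Review X}, vol.~4, 041013, 2014.

\end{thebibliography}

\end{document}
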